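# Monge and Brenier plans from a Gaussian source agree up to a sharp logarithmic error, with applications to Wasserstein 1 potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport for the distance cost has a simple dual problem, which makes it attractive in high dimensions. Optimal transport for the squared distance has a better behaved solution, Brenier's plan. We prove that the two solutions almost coincide when the source is the standard Gaussian on $\mathbb R^d$. For every target with finite second moment and every $0<p<\infty$, each optimal plan of finite cost for $|x-y|^p$ lies within squared Wasserstein 2 distance $C_p\log(2d+W_1)$ of Brenier's plan. Here $W_1$ is the Wasserstein 1 distance from source to target. For comparison, two arbitrary plans can be at squared distance of order $d$. For $p=1$ the logarithm is necessary: among targets with $W_1\le\sqrt d$, the worst case has order $\log d$ as $d\to\infty$. As an application, suppose the target has been convolved with Gaussian noise of standard deviation $1/L\le1$. Then Brenier's map from the target to the Gaussian is given by an explicit formula in an exact Wasserstein 1 Kantorovich potential, up to mean squared error $O(\log(L(2d+W_1)))$.

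## 1 Introduction

A transport plan between probability measures $\mu$ and $\nu$ on $\mathbb R^d$ is the law $\pi$ of a pair $(X,Y)$ with $X\sim\mu$ and $Y\sim\nu$. For $0<p<\infty$, consider the problem

$$\min_\pi\int|x-y|^p\,d\pi(x,y).\tag{1}$$

The case $p=1$ is Monge's problem. Its value is the Wasserstein 1 distance, which also equals

$$W_1(\mu,\nu)=\max_{\mathrm{Lip}(u)\le1}\int u\,d\mu-\int u\,d\nu.\tag{2}$$

A maximizer $u$ is called a Kantorovich potential. It is the object that the critic of a Wasserstein GAN approximates [2, 15]. The case $p=2$ is Brenier's problem [5]. If $\mu$ has a density and both measures have finite second moments, it has a unique solution $\pi^*$, given by the gradient of a convex function. We call $\pi^*$ the Brenier plan.

Milne, Bilocq and Nachman [21] showed how to compute Monge's map from $u$ alone, on a compact convex domain, when $\mu$ has a density and $\nu$ lies on a submanifold of codimension at least 2. One of their reasons for working with $p=1$ is that the quadratic dual requires a Legendre transform, which is difficult in high dimensions. This raises two questions. How different is the correspondence obtained from the simpler problem (2)? And what does $u$ determine when $\nu$ has full dimension, so that Monge's solution need not be unique?

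We answer both for a Gaussian source, the usual choice in generative modelling. Our main theorem says that the optimal plan hardly depends on the exponent. It requires no regularity or geometric structure of the target.

**Theorem 1.** *Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, let $\nu$ have finite second moment, and let $0<p<\infty$. Let $\pi$ be any optimal plan of finite cost for (1) with $\mu=\gamma$, and let $\pi^*$ be the Brenier plan. For every $\varepsilon\in(0,1]$ there are jointly distributed pairs $(X,Y)\sim\pi$ and $(X^*,Y^*)\sim\pi^*$ such that*

$$\mathbb E|Y-Y^*|^2\le\varepsilon^2,\qquad \mathbb E|X-X^*|^2\le C_p\log\frac{2d+W_1(\gamma,\nu)}{\varepsilon},\tag{3}$$

*where $C_p$ depends only on $p$.*

Write $W_2(\pi,\pi^*)$ for the Wasserstein 2 distance between the plans, viewed as measures on $\mathbb R^{2d}$. If $W_1(\gamma,\nu)$ is at most polynomial in $d$, then

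$$W_2(\pi,\pi^*)=O(\sqrt{\log d}),$$

although $|X|$ is about $\sqrt d$. Thus Monge's and Brenier's solutions assign almost the same latent vectors to the data. The rate cannot be improved.

**Theorem 2.** *There are absolute constants $c>0$ and $C\ge2$ with the following property. For all integers $2\le k\le d$ there is a Gaussian measure $\nu$ on $\mathbb R^d$ with $W_1(\gamma,\nu)\le C^k$ such that every optimal plan $\pi$ from $\gamma$ to $\nu$ for $p=1$ satisfies*

$$W_2(\pi,\pi^*)\ge c\sqrt k-C.$$

Consequently, for $p=1$, large $d$ and $\sqrt d\le w\le2^d$, the supremum of $W_2(\pi,\pi^*)^2$ over targets with $W_1\le w$ has order $\log w$.

For applications, Theorem 1 turns a Wasserstein 1 potential into an approximate Brenier map. If $\nu$ has been smoothed by a small amount of Gaussian noise, the Brenier map $B$ from $\nu$ to $\gamma$ satisfies

$$B(y)\approx y+\Big(\int u\,d\gamma-u(y)\Big)\nabla u(y).\tag{4}$$

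The mean squared error is logarithmic in the dimension, in $W_1$ and in the inverse noise level.

Our contributions are the following.

1. We prove Theorem 1, and extend it to other increasing functions of the distance and to sources dominated by a smooth strongly log-concave measure (Theorem 6).
2. We show that the logarithm is sharp for $p=1$ (Theorem 2), and that no comparable estimate holds for the maps from noise to data evaluated at the same input (Section 5.2).
3. We derive formulas for Brenier maps from exact Wasserstein 1 potentials, with error bounds that hold whenever the Brenier map in question is Lipschitz (Corollary 7 and Proposition 8).

Section 2 reviews earlier work. Section 3 gives background, states the general theorem and sketches its proof. Section 4 treats the formulas, Section 5 gives examples, and Section 6 concludes. Complete proofs are in the Appendix.

## 2 Related work

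In dimension one, the increasing rearrangement solves (1) for every $p\ge1$. In higher dimensions the solutions differ. They were constructed for strictly convex and strictly concave costs by Gangbo and McCann [13], and for $p=1$ in [7, 11], among other works. Otto, Prod'homme and Ried [23] compare a smooth cost with the quadratic one at small scales in order to prove regularity. Leygonie et al. [19] remark that Wasserstein GAN generators appear to follow optimal maps in some experiments. We know of no earlier estimate that compares the optimal plans for different exponents uniformly over targets in high dimensions.

There is an extensive stability theory for the fixed quadratic cost, beginning with [4, 10, 14]. Recent results include sharp stability of potentials for strongly log-concave sources [18], and stability and coercivity estimates for plans [12]. For an isotropic log-concave source and targets in a ball of radius $R$, Wang and Wang [25] bound the $L^2$ distance between Brenier maps by $17(dR)^{2/3}W_2^{1/3}$. Such estimates control small perturbations. Changing $p$ from 2 to 1 is not small in this sense, since it can change the map by order $\sqrt d$ (Section 5.2). We use stability only to remove a polynomially small error. Lemma 5 is a crude estimate of this known type.

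Our main analytic tool is McCann's displacement convexity of entropy [20]. Lemma 4 is a form of the convexity along generalized geodesics of Ambrosio, Gigli and Savaré [1, Chapter 9]. It is also related to Kolesnikov's extension of Talagrand's inequality [16]. The new step is to approximate an optimal plan for another cost by a mixture of few Brenier plans, to which this convexity applies. The approximation uses Moreau's proximal map [22].

Two other ideas are borrowed. The example behind Theorem 2 is suggested by the convergence of Brenier's map to Knothe's map under separation of scales [8]. The squaring argument in Proposition 8 is a transport version of the classical relation between additively weighted Voronoi diagrams and power diagrams [3].

## 3 Theoretical results

We write $\|Z\|=(\mathbb E|Z|^2)^{1/2}$ for a random vector $Z$, and $B_R$ for the closed ball of radius $R$ about the origin. Inequalities such as $\mu\le K\rho$ are inequalities of measures. The letters $c$ and $C$ denote positive absolute constants.

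### 3.1 Background on Wasserstein 2 optimal transport

Throughout, $\rho=e^{-V}dx$ is a probability measure on $\mathbb R^d$ with $V\in C^2$ and

$$I\preceq D^2V\preceq\beta I.\tag{5}$$

The standard Gaussian has $\beta=1$. After translating all measures, we assume $\nabla V(0)=0$.

**Definition 3.** A plan is *monotone* if it is concentrated on the graph of the subdifferential of a convex function.

We use the following standard facts [24, Chapters 4, 5 and 9]. For marginals with finite second moments, the monotone plans are exactly the optimal plans for $p=2$. There is only one if the first marginal has a density. For a continuous nonnegative cost, a normalized restriction of an optimal plan of finite cost is optimal between its own marginals.

The first lemma compares two monotone plans that share a target. Its bound depends neither on that target nor on the dimension.

**Lemma 4.** *Let $\sigma_0,\sigma_1$ be monotone plans with the same compactly supported second marginal. Suppose their first marginals are at most $K_0\rho$ and $K_1\rho$. Then there is a triple $(X_0,X_1,Y)$ with $(X_i,Y)\sim\sigma_i$ and*

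$$\mathbb E|X_0-X_1|^2\le4\log(K_0K_1).$$

The second lemma allows a small change of the target.

**Lemma 5.** *Let $R\ge1$ and $0<\zeta\le1$. Let $\lambda_0,\lambda_1$ be probability measures on $B_R$ that admit a coupling moving every point by at most $\zeta$. Then the Brenier maps $T_i$ from $\rho$ to $\lambda_i$ satisfy*

$$\|T_0-T_1\|_{L^2(\rho)}\le4d\beta R\,\zeta^{1/4}.$$

### 3.2 The general theorem and a proof sketch

We consider costs $h(|x-y|)$, where $h$ is continuous and strictly increasing, $h(0)=0$, and for some $q\ge1$,

$$h(t+1/r)-h(t)\ge r^{-q}h(r)\qquad\text{for all } r\ge2,\ 0\le t\le r.\tag{6}$$

For $h(t)=t^p$ with $p\ge1$, the left side is at least $r^{-p}$, so $q=2p$ works. For $0<p<1$ it is at least $pr^{p-2}/2$, so $q=2+\log_2(2/p)$ works. Theorem 1 is therefore a special case of the following result.

**Theorem 6.** *Let $\rho$ satisfy (5), let $\mu\le K\rho$ be a probability measure, and let $\nu$ have finite second moment. Let $h$ be as above. Let $\pi$ be an optimal plan of finite cost from $\mu$ to $\nu$ for $h(|x-y|)$, and let $\pi^*$ be the Brenier plan. For every $\varepsilon\in(0,1]$ there are jointly distributed pairs $(X,Y)\sim\pi$ and $(X^*,Y^*)\sim\pi^*$ with*

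$$\|Y-Y^*\|\le\varepsilon,\qquad \|X-X^*\|^2\le Cq\log\frac{K\beta\,(2d+W_1(\mu,\nu))}{\varepsilon}.$$

*Proof sketch.* Take $\mu=\gamma$, $p=1$ and $\nu$ supported in $B_R$. Let $(X,Y)\sim\pi$, and let $u$ be a Kantorovich potential. Then $u$ decreases at unit speed along the segment from $X$ to $Y$.

Round $u(Y)$ up to a multiple $t$ of a small number $\zeta$. Stop the segment at its first point $Y'$ in the set $\{u\le t\}$. Then $|Y-Y'|\le\zeta$. Since $u$ is 1-Lipschitz, $Y'$ is a nearest point to $X$ in that set. Nearest point projection onto any closed set is monotone. Hence the law of $(X,Y')$ is a mixture of $N=O(R/\zeta)$ monotone plans, with weights $p_j$.

Now split the Brenier plan from $\gamma$ to the law of $Y'$ into pieces with the same weights and the same targets. In both mixtures, the $j$th piece has first marginal at most $\gamma/p_j$. Lemma 4 matches corresponding pieces at total squared cost at most

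$$8\sum_jp_j\log(1/p_j)\le8\log N.$$

Finally, Lemma 5 restores the original target. For this, $\zeta$ must be polynomially small in $\varepsilon/(dR)$, which costs only a logarithm.

For general $h$, rounding the potential gives approximate nearest point projections. We make these exactly monotone by a small perturbation that preserves the density bound up to a constant factor. ∎

## 4 Practical algorithms

In this section $u$ is an exact Kantorovich potential, $\nu$ has finite second moment, and $W_1$ is the distance from the source to $\nu$. We first make (4) precise.

**Corollary 7.** *Suppose that $\nu$ has a density and that the Brenier map $B$ from $\nu$ to $\gamma$ is $L$-Lipschitz, with $L\ge1$. Let $u$ be any Kantorovich potential for $W_1(\gamma,\nu)$, and put $\bar u=\int u\,d\gamma$. Then*

$$\int\big|B(y)-y-(\bar u-u(y))\nabla u(y)\big|^2\,d\nu(y)\le C\log\big(L(2d+W_1)\big).$$

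*The hypothesis holds for $\nu=\nu_0*N(0,L^{-2}I)$, where $\nu_0$ is any probability measure with finite second moment.*

The resulting procedure has three steps: solve (2), average $u$ over Gaussian noise, and take one gradient step of size $\bar u-u(y)$ from each data point. It uses no Legendre transform and no search along a transport ray. Since $L$ enters logarithmically, the smoothing may be polynomially small in $d$.

For transport from noise to data, the algorithm Trust the Critics of [21] begins with the step $x\mapsto x-W_1\nabla u(x)$. When the Brenier map in this direction is Lipschitz, an elementary argument shows that this first step already approximates it.

**Proposition 8.** *Suppose that the Brenier map $T$ from $\gamma$ to $\nu$ is $L$-Lipschitz. Then every Kantorovich potential $u$ for $W_1(\gamma,\nu)$ satisfies*

$$\big\|T-(I-W_1\nabla u)\big\|_{L^2(\gamma)}\le1+3L.$$

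Theorem 6 also applies in the compact setting of [21]. The uniform measure $\mu$ on $B_{\sqrt d}$ satisfies $\mu\le C\sqrt d\,\gamma$, by Stirling's formula. Let $\nu$ have compact support in a $C^1$ submanifold of codimension at least 2. Let $T_0$ be the Monge map that [21] computes from the potential, and let $T$ be the Brenier map. Then there are $X,X^*\sim\mu$ with

$$\|T_0(X)-T(X^*)\|\le\varepsilon,\qquad\|X-X^*\|^2\le C\log\frac{2d+W_1}{\varepsilon}.$$

So the two generators agree after a small rearrangement of the latent variable.

All of these statements concern exact potentials. Trained critics can be inaccurate [17], and we make no claim about them.

## 5 Examples

### 5.1 A target that forces the logarithm

We describe the example for Theorem 2 informally here, and give the proof in Section A.3. Take a Gaussian target with standard deviations $2,4,\dots,2^k$, and translate it far away in a direction $a$. The translation merely translates Brenier's map. Monge's rays, however, become almost parallel to $a$. Monge's problem then reduces to Brenier's problem for the projections onto $a^\perp$.

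We choose $a$ so that this projection rotates the coupling by a definite amount at each of the $k$ scales. The squared distance between the plans is then of order $k$, while a translation of length $C^k$ suffices.

### 5.2 Close plans can have distant maps

Let $\nu=\frac12(\delta_0+\delta_{\sqrt d\,e_1})$ with $d\ge2$. The Brenier map $T$ from $\gamma$ selects the second atom when $x_1>0$. The Monge map $T_0$ selects it when

$$f(x)=|x|-|x-\sqrt d\,e_1|$$

exceeds its median.

For $X\sim\gamma$ and $d\to\infty$, the pair $(|X|-\sqrt d,X_1)$ converges in law to independent centered Gaussians $(G,G')$ with variances $1/2$ and $1$. Expanding the square root gives

$$f(X)-(1-\sqrt2)\sqrt d\ \Longrightarrow\ (1-2^{-1/2})G+2^{-1/2}G',$$

jointly with $X_1\Rightarrow G'$. The probability that the two maps disagree therefore tends to a positive constant. Hence $\|T_0-T\|_{L^2(\gamma)}^2\ge cd$ for large $d$. The displacement of $X$ in Theorem 1 cannot be omitted.

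## 6 Conclusion

For a Gaussian source and any target with finite second moment, optimal plans of finite cost for every power of the distance lie within a logarithmic error of Brenier's plan. For Monge's cost the logarithm is sharp. For slightly smoothed data, an exact Wasserstein 1 potential therefore gives an approximation to Brenier's map to the Gaussian in a single gradient step.

We have not determined whether $\log(2d+W_1)$ can be replaced by $\log(2+W_1)$. The two differ in order only when $W_1$ is smaller than every power of $d$. We also leave open the case of general isotropic log-concave sources, since Lemma 4 uses strong convexity.

# Appendix: Detailed proofs

## A.1 Proofs of the background results

By (5) and $\nabla V(0)=0$, we have $|\nabla V(x)|\le\beta|x|$ and $\langle x,\nabla V(x)\rangle\ge|x|^2$. Integration by parts gives, for every unit vector $v$,

$$\int|x|^2d\rho\le d,\qquad\int|x|^4d\rho\le d(d+2)\le3d^2,\qquad\int(\partial_vV)^2d\rho=\int\partial_{vv}V\,d\rho\le\beta.\tag{7}$$

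Let $H(\alpha)$ be the relative entropy of $\alpha$ with respect to $\rho$. We use displacement convexity in the following form [20], [1, Chapter 9]. Let $\alpha_0,\alpha_1$ have finite entropy and finite second moments. Let $\alpha$ be the law of the midpoint of their optimal quadratic coupling. Since $D^2V\succeq I$,

$$H(\alpha)\le\tfrac12H(\alpha_0)+\tfrac12H(\alpha_1)-\tfrac18W_2(\alpha_0,\alpha_1)^2.\tag{8}$$

**Proof of Lemma 4.** Suppose first that the common marginal is $\lambda=\sum_kw_k\delta_{y_k}$, with finitely many distinct atoms and $w_k>0$. Let $\alpha_{i,k}$ be the conditional law of $x$ given $y=y_k$ under $\sigma_i$. Then $\alpha_{i,k}\le K_i\rho/w_k$, so

$$H(\alpha_{i,k})\le\log(K_i/w_k).$$

Since $\sigma_i$ is monotone, there are numbers $\psi_{i,k}$ such that $\alpha_{i,k}$ is concentrated on

$$P_{i,k}=\{x:\langle x,y_k-y_l\rangle\ge\psi_{i,k}-\psi_{i,l}\text{ for all }l\}.$$

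Define $P_k$ in the same way, using the numbers $(\psi_{0,k}+\psi_{1,k})/2$. Averaging the inequalities gives $\frac12(P_{0,k}+P_{1,k})\subset P_k$. Distinct sets $P_k$ intersect only within hyperplanes, so $\sum_k\rho(P_k)\le1$.

The midpoint measure of $\alpha_{0,k}$ and $\alpha_{1,k}$ is concentrated on $P_k$. Its entropy is therefore at least $-\log\rho(P_k)$. By (8),

$$\tfrac18W_2(\alpha_{0,k},\alpha_{1,k})^2\le\tfrac12\log(K_0K_1)+\log\frac{\rho(P_k)}{w_k}.$$

Multiply by $w_k$ and sum. By Jensen's inequality, the last terms contribute at most $\log\sum_k\rho(P_k)\le0$. Coupling $\alpha_{0,k}$ and $\alpha_{1,k}$ optimally for each $k$ gives the required triple.

For general $\lambda$, choose finitely supported $\lambda_n\to\lambda$ in $W_2$. Apply the finite case to the Brenier plans from the same two first marginals to $\lambda_n$. These plans converge weakly to $\sigma_0$ and $\sigma_1$, by stability of optimality and uniqueness. The laws of the triples are tight. Any subsequential limit has the required marginals, and it satisfies the bound by lower semicontinuity. ∎

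**Proof of Lemma 5.** Write $T_0=\nabla\phi$ with $\phi$ convex and $R$-Lipschitz, and let $\phi^*$ be its Legendre transform. Let $X\sim\rho$. By gluing, choose $Y\sim\lambda_0$ with $|Y-T_1(X)|\le\zeta$. Put

$$G=\phi(X)+\phi^*(Y)-\langle X,Y\rangle\ge0.$$

The maximal correlations $m_i=\mathbb E\langle X,T_i(X)\rangle$ differ by at most $\zeta\,\mathbb E|X|$, again by gluing. Also $\mathbb E\langle X,Y\rangle\ge m_1-\zeta\,\mathbb E|X|$. Thus

$$\mathbb EG=m_0-\mathbb E\langle X,Y\rangle\le2\zeta\sqrt d.$$

Fix a unit vector $v$ and $t>0$, and set $D(x)=\phi(x+tv)+\phi(x-tv)-2\phi(x)$. The Fenchel inequality gives

$$\pm t\langle v,Y-\nabla\phi(X)\rangle\le G+\big[\phi(X\pm tv)-\phi(X)\mp t\,\partial_v\phi(X)\big].$$

The two brackets are nonnegative and sum to $D(X)$. Hence

$$t\,|\langle v,Y-T_0(X)\rangle|\le G+D(X).$$

Now $D(x)=\int_0^t[\partial_v\phi(x+sv)-\partial_v\phi(x-sv)]\,ds$ almost everywhere. Moving the translations onto the density and using (7), we obtain

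$$\mathbb ED(X)\le t^2R\,\|\partial_ve^{-V}\|_{L^1}\le t^2R\sqrt\beta.$$

Sum over an orthonormal basis and optimize in $t$. This gives

$$\mathbb E|Y-T_0(X)|\le2d\,\big(2\zeta R\sqrt{d\beta}\big)^{1/2}.$$

Since $|Y-T_0(X)|\le2R$, it follows that

$$\|Y-T_0(X)\|\le3d^{5/8}\beta^{1/8}R^{3/4}\zeta^{1/4}.$$

Adding $\|Y-T_1(X)\|\le\zeta$ proves the lemma. ∎

## A.2 Proof of Theorems 1 and 6

We first decompose a compactly supported optimal plan into approximately monotone pieces.

**Lemma 9.** *Let $h$ be as in Theorem 6, and let $r\ge2R\ge2$. Let $\sigma$ be a plan on $B_R\times B_R$ that is optimal for $h(|x-y|)$. Then $\sigma$ is a mixture $\sum_jp_j\sigma_j$ of at most $r^q+1$ plans with the following property. For each $j$ there is an $R$-Lipschitz convex function $\phi$ such that $\sigma_j$-almost every $(x,y)$ satisfies*

$$\phi(z)\ge\phi(x)+\langle y,z-x\rangle-g\qquad\text{for all }z\in\mathbb R^d,\tag{9}$$

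*with $g=2R/r$.*

*Proof.* Kantorovich duality on the compact set $B_R$ gives continuous functions $a,b$ with

$$a(x)+b(y)\le h(|x-y|),$$

and with equality $\sigma$-almost everywhere. We may take $b(y)=\min_{x\in B_R}[h(|x-y|)-a(x)]$. After shifting $a$ and $b$ by opposite constants, we then have $0\le b\le h(2R)\le h(r)$.

Let $\theta=r^{-q}h(r)$. Condition $\sigma$ on the value $j=\lfloor b(y)/\theta\rfloor$, discarding values of probability zero. This gives at most $r^q+1$ pieces $\sigma_j$. Define the compact sets

$$S_j=\{y'\in B_R:b(y')\ge j\theta\}.$$

For $\sigma_j$-almost every $(x,y)$ we have $y\in S_j$, and for every $y'\in S_j$,

$$h(|x-y|)=a(x)+b(y)<a(x)+b(y')+\theta\le h(|x-y'|)+\theta.$$

Let $t=\operatorname{dist}(x,S_j)\le2R$. By (6), $h(|x-y|)<h(t)+\theta\le h(t+1/r)$. Hence $|x-y|\le t+1/r$.

The function

$$\phi(z)=\max_{y'\in S_j}\big(\langle z,y'\rangle-\tfrac12|y'|^2\big)=\tfrac12|z|^2-\tfrac12\operatorname{dist}(z,S_j)^2$$

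is convex and $R$-Lipschitz. Taking $y'=y$ in the maximum gives

$$\phi(z)\ge\phi(x)+\langle y,z-x\rangle-\tfrac12\big(|x-y|^2-t^2\big).$$

The subtracted term is at most $2R/r$. ∎

Next we make each piece exactly monotone. It is essential that the smallness condition on $g$ does not involve the density bound $K'$, since the pieces have small mass.

**Lemma 10.** *Let $R\ge1$ and $g>0$, and suppose that $\zeta:=4dR\sqrt{\beta g}\le1$. Let $(X,Y)$ take values in $B_R\times B_R$ and satisfy (9) almost surely, for an $R$-Lipschitz convex function $\phi$. Suppose the law of $X$ is at most $K'\rho$. Then, on an extension of the probability space, there is a pair $(X',Y')$ with monotone law such that*

$$|X'-X|\le1,\qquad|Y'-Y|\le\zeta,\qquad|Y'|\le R,\qquad\operatorname{law}(X')\le e^2K'\rho.$$

*Proof.* Set $s=1/(4\beta R^2)$, and define

$$J(z)=\arg\min_x\Big[\phi(x)+\frac{|z-x|^2}{2s}\Big],\qquad F(z)=\frac{z-J(z)}s.$$

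We use the standard properties of these maps [22]. The map $J$ is 1-Lipschitz. The map $F$ is the gradient of a convex function and is $1/s$-Lipschitz. Moreover $F(z)\in\partial\phi(J(z))$, so $|F|\le R$.

Let $Z=X+sY$, so that $J(Z)-X=s(Y-F(Z))$. Add (9), evaluated at $z=J(Z)$, to the subgradient inequality

$$\phi(X)\ge\phi(J(Z))+\langle F(Z),X-J(Z)\rangle.$$

The result is $s|Y-F(Z)|^2\le g$. Therefore

$$|Y-F(Z)|\le\frac\zeta{2d},\qquad|X-J(Z)|\le\frac\kappa d,\qquad\text{where }\kappa=\frac{s\zeta}2.\tag{10}$$

Let $U$ be uniform on the unit ball and independent of $(X,Y)$. Set

$$X'=Z+\kappa U,\qquad Y'=F(X').$$

The law of $(X',Y')$ is monotone, and $|Y'|\le R$. Also $|X'-X|\le sR+\kappa\le1$ and $|Y'-Y|\le\kappa/s+\zeta/(2d)\le\zeta$.

It remains to bound the density of $X'$. At a point $z$ it equals $\mathbb P(|z-Z|\le\kappa)/|B_\kappa|$, and it vanishes unless $|z|\le2R$. Suppose $|z-Z|\le\kappa$. By (10) and the Lipschitz property of $J$, the point $X$ then lies in the ball $E_z$ of radius $\kappa(1+1/d)$ about $J(z)$.

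Every $w\in E_z$ satisfies $|w-z|\le sR+2\kappa\le1/(2\beta R)$. For $|z|\le2R$, convexity gives

$$V(w)\ge V(z)-\beta|z|\,|w-z|\ge V(z)-1.$$

The density of $X'$ at $z$ is thus at most

$$\frac{K'\rho(E_z)}{|B_\kappa|}\le K'(1+1/d)^d\,e^{1-V(z)}\le e^2K'e^{-V(z)}.\qquad∎$$

**Proof of Theorem 6.** Call two plans *$(a,b)$-close* if they are the laws of jointly distributed pairs $(X,Y)$ and $(X',Y')$ with $\|X-X'\|\le a$ and $\|Y-Y'\|\le b$. By the gluing lemma, these bounds add along a chain of plans. For two mixtures with the same weights, the squared bounds for the components may be averaged.

We also use the following splitting. Let $\sigma$ be a monotone plan with marginals $\alpha$ and $\lambda=\sum_jp_j\lambda_j$, where $p_j>0$. Then

$$\sigma=\sum_jp_j\sigma_j,\qquad\sigma_j=\frac{d\lambda_j}{d\lambda}(y)\,\sigma.\tag{11}$$

Each $\sigma_j$ is monotone, has second marginal $\lambda_j$, and has first marginal at most $\alpha/p_j$.

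Write $\pi[\lambda]$ for the Brenier plan from $\rho$ to $\lambda$. Set

$$\Lambda=\frac{K\beta(2d+W_1(\mu,\nu))}\varepsilon\ge2,\qquad R=\Lambda^3,\qquad r=\Lambda^{62},\qquad g=\frac{2R}r.$$

Since $2d\beta/\varepsilon\le\Lambda$, the number $\zeta=4dR\sqrt{\beta g}$ satisfies

$$\zeta\le\Lambda^{-24},\qquad\zeta+4d\beta R\,\zeta^{1/4}\le5d\beta\Lambda^{-3}\le\varepsilon.\tag{12}$$

*Step 1: removing the tails.* Let $A=B_R\times B_R$ and $\delta=\pi(A^c)$. By (7), $\int|x|\,d\mu\le\sqrt{Kd}$. Also $\int|y|\,d\nu\le\int|x|\,d\mu+W_1(\mu,\nu)$. Markov's inequality gives

$$\delta\le\Lambda/R=\Lambda^{-2}\le(2Kd)^{-2}.$$

Condition on $A$ and its complement to write $\pi=(1-\delta)\pi_A+\delta\pi_{A^c}$. If $\delta=0$, omit the second term. Let $\nu_A$ and $\nu_{A^c}$ be the second marginals. Use (11) to write $\pi^*=(1-\delta)\pi_A^*+\delta\pi_{A^c}^*$, with the same second marginals.

Glue $\pi_{A^c}$ and $\pi^*_{A^c}$ along $\nu_{A^c}$, so that $Y=Y^*$ on this part. Both first marginals are at most $K\rho/\delta$. By Cauchy–Schwarz and (7), this part contributes at most

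$$4\sqrt{3Kd^2\delta}\le4$$

to $\mathbb E|X-X^*|^2$. It remains to compare $\pi_A$ with $\pi_A^*$. Both have first marginal at most $2K\rho$.

*Step 2: passing to a mixture of monotone plans.* The plan $\pi_A$ is optimal between its marginals. Lemma 9 writes it as $\sum_jp_j\sigma_j$, with $N\le r^q+1$ pieces. The first marginal of $\sigma_j$ is at most $2K\rho/p_j$.

Apply Lemma 10 to each piece. We obtain monotone plans $\sigma_j'$ with first marginals at most $2e^2K\rho/p_j$ and with second marginals $\nu_j'$ on $B_R$. Put

$$\pi'=\sum_jp_j\sigma_j',\qquad\nu'=\sum_jp_j\nu_j'.$$

Then $\pi_A$ and $\pi'$ are $(1,\zeta)$-close. Moreover, $\nu_A$ and $\nu'$ admit a coupling that moves every point by at most $\zeta$.

*Step 3: comparing the mixture with a single Brenier plan.* Split $\pi[\nu']$ by (11) according to $\nu'=\sum_jp_j\nu_j'$. Its $j$th piece has second marginal $\nu_j'$ and first marginal at most $\rho/p_j$. Apply Lemma 4 to this piece and $\sigma_j'$. It follows that $\pi'$ and $\pi[\nu']$ are $(a,0)$-close, where

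$$a^2=4\sum_jp_j\log\frac{2e^2K}{p_j^2}\le8\log N+4\log(2e^2K).$$

*Step 4: restoring the marginals.* By Lemma 5, the plans $\pi[\nu']$ and $\pi[\nu_A]$ are $(0,4d\beta R\zeta^{1/4})$-close. By Lemma 4, the plans $\pi[\nu_A]$ and $\pi_A^*$ are $(\sqrt{4\log(2K)},0)$-close.

Combining Steps 2–4 with (12), we find that $\pi_A$ and $\pi_A^*$ are

$$\big(1+a+\sqrt{4\log(2K)},\ \varepsilon\big)\text{-close}.$$

Since $N\le2\Lambda^{62q}$ and $K\le\Lambda$, the square of the first entry is at most $Cq\log\Lambda$. Adding the contribution of Step 1 proves Theorem 6.

Theorem 1 is the case $\mu=\rho=\gamma$, $K=\beta=1$ and $h(t)=t^p$. ∎

## A.3 Proof of Theorem 2

It suffices to treat $d=k$. For $d>k$, take the product of the example with the standard Gaussian on $\mathbb R^{d-k}$. This leaves $W_1$ unchanged. Projection onto the first $k$ coordinates of $x$ and $y$ then sends optimal plans for $p=1$ to optimal plans, and it sends the Brenier plan to the Brenier plan. It does not increase $W_2$.

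Let $\lambda_j=2^j$ for $1\le j\le k$, and let $Q=\operatorname{diag}(\lambda_j)$. Let $a$ be a unit vector with $a_j^2$ proportional to $\lambda_j$, and put $P=I-aa^T$. We take

$$\nu=N(ma,Q^2),$$

with $m$ to be chosen. The Brenier plan is given by $Y^*=ma+QX^*$.

*Step 1: Monge's plans nearly solve a projected quadratic problem.* For every $w\in\mathbb R^k$,

$$\Big|\,|ma+w|-m-\langle a,w\rangle-\frac{|Pw|^2}{2m}\Big|\le\frac{C|w|^3}{m^2}.$$

For $|w|\le m/2$ this is Taylor's formula. For $|w|>m/2$ it holds because the left side is at most $2|w|+|w|^2/(2m)$.

Given any plan, write $Y=ma+QZ$, so that $Z$ is standard Gaussian. Take $w=QZ-X$ and $M=2^k\sqrt k$. Then $\mathbb Ew=0$ and $\mathbb E|w|^3\le CM^3$. Hence every optimal plan for $p=1$ minimizes $\mathbb E|PQZ-PX|^2$ up to an error $CM^3/m$. Choose $m$ to be a sufficiently large absolute multiple of $M^3$, so that this error is at most 1. Then $W_1(\gamma,\nu)\le m+2M\le C^k$.

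Let $S=(PQ^2P)^{1/2}$, viewed as an operator on $a^\perp$. It satisfies $S\succeq I$ there. Put $O=S^{-1}PQ$, so that $OO^T=P$. Expanding the squares shows that every plan satisfies

$$\mathbb E|PQZ-PX|^2=\operatorname{tr}_{a^\perp}(S-I)^2+\mathbb E\big|S^{1/2}(OZ-PX)\big|^2.$$

The last term vanishes for a suitable plan, because $OZ$ is standard Gaussian on $a^\perp$. Thus every optimal plan $\pi$ for $p=1$ satisfies $\|OZ-PX\|\le1$.

Couple $(X,Y)\sim\pi$ optimally with $(X^*,Y^*)\sim\pi^*$. Since $Q\succeq I$, we have $|Z-X^*|\le|Y-Y^*|$. Therefore

$$\|O-P\|_{\mathrm{HS}}=\|OZ-PZ\|\le1+\|X-X^*\|+\|Y-Y^*\|\le1+\sqrt2\,W_2(\pi,\pi^*).\tag{13}$$

*Step 2: estimating the matrix norm.* We have $\|O-P\|_{\mathrm{HS}}^2=2(k-1)-2\operatorname{tr}O$. For $t>0$, let $G_t=(Q^2+t^2I)^{-1}$ and

$$H_t=G_t-\frac{G_taa^TG_t}{a^TG_ta}.$$

This matrix is symmetric, and it satisfies $H_ta=0$ and $P(Q^2+t^2I)H_t=P$. So $H_t$ is the inverse of $S^2+t^2I$ on $a^\perp$, extended by zero. Consequently

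$$S^{-1}P=\frac2\pi\int_0^\infty H_t\,dt.$$

Since $\frac2\pi\int_0^\infty\operatorname{tr}(G_tQ)\,dt=k$, we obtain

$$\|O-P\|_{\mathrm{HS}}^2=\frac4\pi\int_0^\infty\frac{a^TG_tQG_ta}{a^TG_ta}\,dt-2=\frac4\pi\int_0^\infty\frac{\sum_j\lambda_j^2(\lambda_j^2+t^2)^{-2}}{\sum_j\lambda_j(\lambda_j^2+t^2)^{-1}}\,dt-2.$$

Let $2\le t\le2^k$. The denominator is at most

$$\sum_{\lambda_j\le t}\frac{\lambda_j}{t^2}+\sum_{\lambda_j>t}\frac1{\lambda_j}\le\frac4t.$$

In the numerator, the term with $t/2<\lambda_j\le t$ is at least $4/(25t^2)$. The integrand is thus at least $1/(25t)$ on this interval, and

$$\|O-P\|_{\mathrm{HS}}^2\ge\frac{4\log2}{25\pi}(k-1)-2.$$

Together with (13), this proves the theorem. ∎

## A.4 Proofs of Corollary 7 and Proposition 8

Let $(X,Y)$ be optimal for $W_1(\gamma,\nu)$. By duality, $u(X)-u(Y)=|X-Y|$ almost surely. If $X\ne Y$, then $u$ has slope 1 along the segment joining them. Since $u$ is 1-Lipschitz, at either endpoint $z$ where $u$ is differentiable we have

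$$X-Y=\big(u(X)-u(Y)\big)\nabla u(z).\tag{14}$$

This identity also holds when $X=Y$. The Gaussian Poincaré inequality gives $\operatorname{Var}u(X)\le1$.

**Proof of Corollary 7.** Since $\nu$ has a density, (14) holds almost surely with $z=Y$. Hence

$$\big\|X-Y-(\bar u-u(Y))\nabla u(Y)\big\|\le\|u(X)-\bar u\|\le1.$$

Apply Theorem 1 with $p=1$ and $\varepsilon=1/L$. Since $X^*=B(Y^*)$,

$$\|X-B(Y)\|\le\|X-X^*\|+L\|Y-Y^*\|\le\sqrt{C\log(L(2d+W_1))}+1.$$

The triangle inequality proves the estimate.

For the last assertion we use Caffarelli's contraction theorem [6], in the form proved in [9]. If a probability density $e^{-U}$ on $\mathbb R^d$ with finite second moment satisfies $D^2U\preceq L^2I$, then its Brenier map to $\gamma$ is $L$-Lipschitz. For $\nu_0*N(0,L^{-2}I)$, direct differentiation gives $D^2U=L^2I-L^4\Sigma$, where $\Sigma$ is a conditional covariance matrix. Hence $D^2U\preceq L^2I$. ∎

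**Proof of Proposition 8.** The function $u\circ T$ is $L$-Lipschitz, so $\operatorname{Var}u(Y)=\operatorname{Var}u(T(X))\le L^2$. We have $|X-Y|^2=(u(X)-u(Y))^2$, whereas $|X-T(X)|^2\ge(u(X)-u(T(X)))^2$. Thus

$$\mathbb E|X-Y|^2-\mathbb E|X-T(X)|^2\le2\operatorname{Cov}\big(u(X),u(T(X))\big)-2\operatorname{Cov}\big(u(X),u(Y)\big)\le4L.$$

Write $T=\nabla\phi$ with $\phi$ convex. The left side equals $2\,\mathbb E[\phi(X)+\phi^*(Y)-\langle X,Y\rangle]$. Since $\nabla\phi$ is $L$-Lipschitz,

$$\phi(x)+\phi^*(y)-\langle x,y\rangle\ge\frac{|y-T(x)|^2}{2L}.$$

It follows that $\|Y-T(X)\|\le2L$.

Finally, (14) holds almost surely with $z=X$, and $W_1=\mathbb E[u(X)-u(Y)]$. Therefore

$$\big\|Y-X+W_1\nabla u(X)\big\|\le\|u(X)-u(Y)-W_1\|\le1+L.$$

Adding the two bounds completes the proof. ∎
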